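\documentclass[5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\biboptions{round,authoryear}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\setlist[enumerate]{leftmargin=*,itemsep=2pt,topsep=3pt}
\setlist[itemize]{leftmargin=*,itemsep=2pt,topsep=3pt}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof that Constrained Sparsest Input Selection for Structural Controllability is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of making a structured linear system structurally controllable with as few links as possible from a prescribed set of input--state links. Zhang, Zhang, and Feng recently proved its decision version NP-complete through three-dimensional matching. We give a shorter proof that starts directly from satisfiability. The system is defined by two equations for each occurrence of a literal, and one lemma describes all of its feasible selections. Hardness follows even when every state is driven by one state and one admissible link, and every input has two admissible links. The same lemma gives APX-hardness and shows that approximation within any constant factor below $25/24$ is NP-hard.
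\end{abstract}
\end{frontmatter}

\section{Introduction}
A zero pattern of a linear system is structurally controllable if some choice of its free entries gives a controllable system. By the theorem of \citet{Lin} and its multi-input extension~\citep{Dion}, this property amounts to a reachability condition and a matching condition on a graph. It is therefore easy to test. Input selection asks for the cheapest way to achieve it, and the difficulty of that task depends on what is paid for.

If one pays for each column taken from a prescribed input matrix, the problem is NP-hard~\citep{PequitoComplexity}. Here one pays for each nonzero entry, or \emph{input link}. This version is polynomially solvable when the inputs are dedicated, meaning that each has at most one admissible link~\citep{Olshevsky,PequitoFramework}. \citet{Dey} solved further classes, gave a $2$-approximation, and raised the question of the general complexity. \citet{ZhangXiaZhan} obtained another tractable class by linear programming (LP).

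The question was answered by \citet{ZhangZhangFeng}, who proved NP-completeness of the decision problem and APX-hardness of the optimization problem. They reduce from three-dimensional matching (3DM), representing the three coordinates by inputs, source cycles, and downstream states shared among the cycles. A second family of inputs keeps the full system controllable. To recover a 3DM from a small selection, they argue in four steps. The budget leaves one link per cycle; a global count puts every selected link and every cycle state into the matching; this forces the matching along each cycle and out of it; and the forced edges give disjoint triples.

This paper gives a simpler proof of their theorem. Its contributions are the following.
\begin{itemize}
\item We reduce directly from satisfiability, using the two equations~\eqref{eq:construction}. States come in pairs that share their only state in-neighbor, so one state of each pair must be matched to an input. This local observation replaces the global count and the forcing of the matching along the source cycles. Neither auxiliary inputs nor the NP-completeness of 3DM are needed.
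\item The instances have one nonzero entry in each row of the state matrix and of the input matrix, and two admissible links per input. On these instances we also obtain APX-hardness, and NP-hardness of approximation within any constant factor below $25/24$.
\end{itemize}

Two ideas are borrowed. The use of source cycles that feed states with no outgoing edges comes from \citet{ZhangZhangFeng}. Chaining the occurrences of a variable in a ring is the classical truth-setting device, used for example in the NP-completeness proof for 3DM in \citet{GareyJohnson}. Related hardness proofs for perfect matchings with conditions on classes of edges are due to \citet{Itai} and \citet{Monnot}. Our proof of NP-completeness assumes only the graph criterion for structural controllability and the NP-completeness of satisfiability.

\section{Preliminaries and Problem Formulation}\label{sec:preliminaries}
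\subsection{Structured systems and the graph criterion}
Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$. A \emph{realization} of $(A,B)$ is a system
\begin{equation}\label{eq:dynamics}
\dot x=\widetilde A x+\widetilde B u
\end{equation}
obtained by replacing each $*$ independently by a real number. We call $(A,B)$ \emph{structurally controllable} when it has a controllable realization.

The digraph of $(A,B)$ has the states $x_1,\ldots,x_n$ and the inputs $u_1,\ldots,u_m$ as vertices. It has a \emph{state edge} $x_j\to x_i$ for each $A_{ij}=*$ and an \emph{input link} $u_j\to x_i$ for each $B_{ij}=*$. We use the classical criterion~\citep{Lin,Dion} in the following form. The pair $(A,B)$ is structurally controllable if and only if
\begin{enumerate}[label=(\roman*)]
\item every state can be reached from an input by a directed path, and
\item every state can be \emph{matched} to one of its in-neighbors (a state or an input), with different states matched to different vertices.
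\end{enumerate}
A state with a self-loop counts as its own in-neighbor. Condition (i) can be tested in polynomial time by graph search, and condition (ii) by bipartite matching.

\subsection{The link selection problem}
The input links of $(A,B)$ are called \emph{admissible}. A \emph{selection} is a set $S$ of admissible links, and $B_S$ is the pattern obtained from $B$ by setting all entries outside $S$ to zero. The selection is \emph{feasible} if $(A,B_S)$ is structurally controllable. Constrained sparsest input-link selection is the problem
\begin{equation}\label{eq:p1}
(P_1)\qquad \min\{|S| : S\text{ is a feasible selection}\}.
\end{equation}

\begin{problem}[P1-DEC]
For a pair $(A,B)$ and an integer $K$, is there a feasible selection with at most $K$ links?
\end{problem}

\section{Source Problem and Reduction Construction}\label{sec:construction}
\subsection{Satisfiability}
Let $\varphi$ be a Boolean formula in conjunctive normal form with $q$ nonempty clauses. Deciding whether $\varphi$ has a satisfying assignment is NP-complete~\citep{Cook}.

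An \emph{occurrence} is a position in $\varphi$ at which a literal is written. Let $N$ be the number of occurrences. For an occurrence $p$, let $\pi(p)$ be the next occurrence in the same clause, and let $\sigma(p)$ be the next occurrence of the same variable, negated or not. In both cases the last is followed by the first. Thus $\pi$ and $\sigma$ are permutations whose cycles correspond to the clauses and to the variables, respectively.

\subsection{Construction of the structured system}
Each occurrence $p$ receives an input $u_p$ and two states $x_p^0,x_p^1$, one for each value of its variable. Let $t_p$ denote the one of these two states whose value makes the literal true: $t_p=x_p^0$ if the literal is negated, and $t_p=x_p^1$ otherwise. The pair $(A,B)$ is defined by
\begin{equation}\label{eq:construction}
\begin{aligned}
\dot x_p^0&={*}\,t_{\pi(p)}+{*}\,u_p,\\
\dot x_p^1&={*}\,t_{\pi(p)}+{*}\,u_{\sigma(p)}.
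\end{aligned}
\end{equation}

Exactly one admissible link enters each state, so we identify a selection with the set of states that its links enter. A selection \emph{hits} a clause if it contains $t_p$ for some occurrence $p$ in that clause. For a truth assignment $\alpha$, write $\alpha(p)$ for the value of the variable at $p$, and put
\begin{equation}\label{eq:salpha}
S_\alpha=\{x_p^{\alpha(p)} : p\text{ is an occurrence}\}.
\end{equation}
Then $|S_\alpha|=N$, and $S_\alpha$ hits exactly the clauses that $\alpha$ satisfies.

\subsection{An illustration}
Let $\varphi=(a\vee b)\wedge(\neg a)$, with occurrences numbered $1,2,3$ from the left. Here $\pi$ exchanges $1$ and $2$, $\sigma$ exchanges $1$ and $3$, and $(t_1,t_2,t_3)=(x_1^1,x_2^1,x_3^0)$. With the states ordered as $x_1^0,x_1^1,x_2^0,x_2^1,x_3^0,x_3^1$,
\begin{equation}\label{eq:example}
A=\begin{bmatrix}
 0&0&0&*&0&0\\
 0&0&0&*&0&0\\
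 0&*&0&0&0&0\\
 0&*&0&0&0&0\\
 0&0&0&0&*&0\\
 0&0&0&0&*&0
\end{bmatrix},\quad
B=\begin{bmatrix}
 {*}&0&0\\
 0&0&*\\
 0&*&0\\
 0&*&0\\
 0&0&*\\
 {*}&0&0
\end{bmatrix}.
\end{equation}
The satisfying assignment $a=0$, $b=1$ gives the feasible selection $\{x_1^0,x_2^1,x_3^0\}$. The selection $\{x_1^1,x_2^1,x_3^0\}$ tries to make both $a$ and $\neg a$ true. It satisfies (i) but violates (ii), because $x_1^1$ and $x_3^0$ both need $u_3$.

\section{Correctness of the Reduction}\label{sec:correctness}
\begin{lemma}[Feasible selections]\label{lem:feasible}
A selection $S$ for the system~\eqref{eq:construction} is feasible if and only if it hits every clause and contains $S_\alpha$ for some assignment $\alpha$.
\end{lemma}
\begin{proof}
We apply the graph criterion to $(A,B_S)$.

\smallskip\noindent\textbf{Condition (i) holds if and only if $S$ hits every clause.}
The states $t_p$ of a clause form a directed cycle (a self-loop for a one-literal clause), and no state edge enters this cycle from outside. Every state is an out-neighbor of a state on one of these cycles. Hence all states are reachable from the inputs exactly when each cycle contains a state of $S$.

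\smallskip\noindent\textbf{Condition (ii) holds if and only if $S$ contains some $S_\alpha$.}
Suppose that $S\supseteq S_\alpha$. For each $p$, match $x_p^{\alpha(p)}$ to its input and match the other state of $p$ to $t_{\pi(p)}$. No state is used twice, since $\pi$ is a permutation. No input is used twice, since the two admissible links of an input lead to opposite values of the same variable.

Conversely, fix a matching as in (ii). The states $x_p^0$ and $x_p^1$ share their only state in-neighbor, so at least one of them is matched to its input and therefore lies in $S$. Choose one and call it $x_p^{\alpha(p)}$. If $\alpha(p)=1$, then $x_p^1$ has taken $u_{\sigma(p)}$, the only input of $x_{\sigma(p)}^0$, and so $\alpha(\sigma(p))=1$. Thus $\alpha$ is constant on each cycle of $\sigma$. It is therefore a truth assignment, and $S\supseteq S_\alpha$.
\end{proof}

\section{NP-Completeness and Complexity Consequences}
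\begin{theorem}\label{thm:main}
P1-DEC is NP-complete, and hence $P_1$ is NP-hard. This remains true when $(A,B)$ is structurally controllable, each row of $A$ and each row of $B$ has exactly one nonzero entry, and each column of $B$ has exactly two.
\end{theorem}
\begin{proof}
The problem is in NP because (i) and (ii) can be tested in polynomial time. Given $\varphi$, write down~\eqref{eq:construction}, which takes polynomial time, and set $K=N$. Every $S_\alpha$ has $N$ elements. By Lemma~\ref{lem:feasible}, the feasible selections of size at most $N$ are therefore the sets $S_\alpha$ that hit every clause. Hence
\begin{equation}\label{eq:equiv}
\OPT(P_1)\le N\quad\Longleftrightarrow\quad\varphi\text{ is satisfiable}.
\end{equation}
The row and column counts can be read from~\eqref{eq:construction}. The lemma applied to the set of all states shows that $(A,B)$ is structurally controllable.
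\end{proof}

Unless $\mathrm P=\mathrm{NP}$, two links per input cannot be lowered to one, since that is the dedicated case~\citep{Olshevsky}.

The construction also explains the integrality gap that \citet{ZhangZhangFeng} observed in the LP relaxation of \citet{ZhangXiaZhan}. That relaxation gives the edges nonnegative weights, with total weight $1$ entering each state and at most $1$ leaving each vertex. It minimizes the total weight of the input links plus $\sum_C\max\{0,1-w_C\}$. Here $C$ ranges over the source strongly connected components of the state digraph, and $w_C$ is the weight of the links entering $C$. In~\eqref{eq:construction} these components are the clause cycles. If every clause has at least two literals, then weight $1/2$ on every edge is feasible and has value $N$. By~\eqref{eq:equiv}, every unsatisfiable formula of this kind gives a strict gap.

\section{Approximability}\label{sec:approximation}
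A $\rho$-approximation for $P_1$ is a polynomial-time algorithm that returns a feasible selection of size at most $\rho\OPT(P_1)$ whenever a feasible selection exists. Since Lemma~\ref{lem:feasible} involves no budget, it also determines the optimum. Let $\sat(\alpha)$ be the number of clauses satisfied by $\alpha$, and let $\nu(\varphi)=\max_\alpha\sat(\alpha)$.

\begin{proposition}[Value of the optimum]\label{prop:opt}
For the system~\eqref{eq:construction},
\begin{equation}\label{eq:exactopt}
\OPT(P_1)=N+q-\nu(\varphi).
\end{equation}
Every feasible selection $S$ yields, in polynomial time, an assignment $\alpha$ with $\sat(\alpha)\ge N+q-|S|$.
\end{proposition}
\begin{proof}
The set $S_\alpha$ misses $q-\sat(\alpha)$ clauses. Each of them can be hit by adding one state, and no state hits two clauses. By Lemma~\ref{lem:feasible}, the smallest feasible superset of $S_\alpha$ therefore has $N+q-\sat(\alpha)$ elements. By the same lemma, every feasible $S$ contains some $S_\alpha$. To find one, give a variable the value $1$ if $S$ contains $x_p^1$ for all its occurrences $p$, and the value $0$ otherwise. Both claims follow.
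\end{proof}

We use two known facts about maximizing $\sat(\alpha)$. First, the problem is APX-hard for formulas with at most three literals per clause~\citep{PY,Khanna}. Second, for every $\varepsilon\in(0,1/8)$ and formulas with exactly three literals per clause, it is NP-hard to distinguish $\nu(\varphi)=q$ from $\nu(\varphi)\le(7/8+\varepsilon)q$~\citep{Hastad}.

\begin{corollary}[Hardness of approximation]\label{cor:apx}
Even under the restrictions in Theorem~\ref{thm:main}, $P_1$ is APX-hard, and it has no $\rho$-approximation for any constant $\rho<25/24$ unless $\mathrm P=\mathrm{NP}$.
\end{corollary}
\begin{proof}
With at most three literals per clause we have $N\le3q$. Each clause is satisfied by the all-$0$ or the all-$1$ assignment, so $q\le2\nu(\varphi)$. For a feasible $S$ and the assignment $\alpha$ recovered from it, Proposition~\ref{prop:opt} gives
\[
\OPT(P_1)\le7\nu(\varphi),\quad
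\nu(\varphi)-\sat(\alpha)\le|S|-\OPT(P_1).
\]
These are the two defining inequalities of an L-reduction~\citep{PY}, with constants $7$ and $1$. Hence $P_1$ is APX-hard.

With exactly three literals per clause we have $N=3q$. By~\eqref{eq:exactopt}, the two cases of H\aa stad's theorem become $\OPT(P_1)=3q$ and $\OPT(P_1)\ge(25/8-\varepsilon)q$. If $\rho<25/24$, a $\rho$-approximation distinguishes them for every $\varepsilon<25/8-3\rho$.
\end{proof}

\section{Conclusions and Scope}
In the system~\eqref{eq:construction}, the matching condition says that a selection contains a truth assignment, and the reachability condition says that it hits every clause. This gives a short proof of the NP-completeness and APX-hardness results of \citet{ZhangZhangFeng}, already for two admissible links per input. Assuming $\mathrm P\ne\mathrm{NP}$, the approximation threshold of $P_1$ lies between $25/24$ and the factor $2$ of \citet{Dey}. We do not determine its value.

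\end{document}
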